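# Nonergodic convergence rates of primal-dual splitting under decreasing metrics

Claude

*Autonomous unpublished manuscript*

**Abstract.** The averaged iterates of variable metric primal-dual schemes have gap $O(1/N)$ whenever the metrics decrease, in the Loewner order, between two positive definite bounds. We ask how much of the $N^{-1/2}$ rate of the last iterate survives under the same hypothesis.

The answer is spectral. Let $\kappa_1\ge\kappa_2\ge\cdots\ge1$ be the eigenvalues of the upper bound relative to the lower bound. Up to a factor $O(\log^4N)$, the worst-case gap after $N$ proximal point steps is
$$\Big(\sum_{1\le j\le\sqrt N}\frac{j}{\kappa_1\cdots\kappa_j}\Big)^{-1/2}.$$
The upper bound also holds for forward-backward splitting, and in the main cases we determine the order exactly. The rate $N^{-1/2}$ survives if and only if the two bounds differ by a trace class operator. If $\kappa_j=1+\alpha/j$, the rate is $N^{-1/2+\alpha/4}$ for $\alpha<2$, and the worst case does not tend to zero for $\alpha>2$. A uniform relative drift $\epsilon$ gives order $\epsilon+N^{-1/2}$, already for the primal-dual hybrid gradient method on bilinear problems.

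## 1. Introduction

Many primal-dual algorithms are instances of the proximal point algorithm (PPA) or of forward-backward splitting (FBS). One collects the primal and dual variables in a vector $z$, writes the optimality conditions as
$$0\in\partial f(z)+\nabla g(z)+Sz,\qquad S^*=-S,\tag{1.1}$$
and chooses a metric in which the resolvent splits into simple pieces [9, 15]. The stepsizes and preconditioners are entries of this metric, so tuning them during a run changes the metric. The standard convergence theory permits any sequence of metrics that decreases and stays uniformly positive definite [7, 8]. This paper determines what that freedom costs at the last iterate.

**Example: growing stepsize matrices.** For the problem $\min_x\max_y\langle Bx,y\rangle$, the preconditioned primal-dual hybrid gradient method (PDHG) [5, 19] reads
$$x^{k+1}=x^k-V_k^{-1}B^*y^k,\qquad y^{k+1}=y^k+V_k^{-1}B(2x^{k+1}-x^k).$$
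Suppose that $\|B\|\le1/4$ and that the matrices $V_k^{-1}$ increase between $I$ and $(1+\epsilon)I$, where $\epsilon\le1$. The gap is then $O(1/N)$ at the averaged iterate and $O(N^{-1/2})$ at the best iterate. We show that its worst case at the last iterate has order $\epsilon+N^{-1/2}$. Thus a total increase of one percent rules out every dimension-free rate.

### 1.1. Goals, challenges, and approaches

Davis [9] proved ergodic rates for the gap of (1.1) under variable metrics, and nonergodic rates under a constant metric. Our goal is to find the nonergodic rate under his ergodic hypothesis.

For a constant metric, the $N^{-1/2}$ residual rate of PPA goes back to Brézis and Lions [3]. Davis and Yin [10] obtained little-$o$ rates, and Gu and Yang [14] found the exact constant. The variable metric results closest to ours assume the two-sided condition $(1+c_k)^{-1}U_k\preceq U_{k+1}\preceq(1+c_k)U_k$ with $\sum c_k<\infty$. Under it, Gonçalves, Melo, and Alves [13] bound the best of the first $N$ residuals, and Li, Rockafellar, and Sun [17] prove linear convergence under metric subregularity. A finite-dimensional last-iterate rate for exact variable metric PDHG is also the premise of [18, Problem P056], which asks about inexact steps.

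The two-sided condition makes the residual monotone up to a convergent product, so the classical argument carries over. In infinite dimensions, a bounded decreasing sequence of metrics need not satisfy it. Such a sequence can amplify the residual again and again, each time in a new direction. However, the residual loses length whenever it turns, and in $n$ steps it can profit from only about $\sqrt n$ directions. The challenge is to make this balance precise in both directions.

Our contributions are as follows.

(i) We bound the last-iterate gap of PPA and FBS by the expression in the abstract, for every decreasing sequence of metrics (Section 3).

(ii) We prove a lower bound for every spectrum, with $f=g=0$ and $S$ unitarily equivalent to a central difference operator (Section 4).

(iii) We show that the bounds always agree up to logarithms, and up to constants in the cases listed in the abstract. We then treat both metric classes of [9] (Section 5).

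Several tools are borrowed. Log-determinant potentials are familiar from quasi-Newton methods [4]. The lower bound uses parametric amplification, which Colombini and Rauch [6] studied for waves with time-periodic coefficients. It also uses an oscillator coupled to a bath [12], the translation representation of a contraction semigroup [16], and a cross-term estimate of hypocoercive type [20]. To our knowledge, the spectral law and its lower bounds are new.

### 1.2. Definitions, notation and some facts

Throughout, $\mathbf H$ is a real, separable, infinite-dimensional Hilbert space. We write $\|x\|_U^2=\langle Ux,x\rangle$, use $\preceq$ for the Loewner order, and let $vw^*$ denote the map $x\mapsto\langle w,x\rangle v$. The resolvent of $A$ is $J_A=(I+A)^{-1}$. The notation $a\asymp b$ means that $a/b$ lies between two positive constants. See [1] for background on monotone operators.

For a bounded self-adjoint $K$, define the min-max values
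$$\mu_j(K)=\sup_{\dim E=j}\ \min_{x\in E,\ \|x\|=1}\langle Kx,x\rangle.$$
They list the eigenvalues above the essential spectrum in decreasing order. If those run out, the remaining values equal the top of the essential spectrum. We use two consequences of this definition [2]: compression to a subspace does not increase $\mu_j$, and $\mu_{m+j}(K+L)\le\mu_j(K)$ when $L$ is self-adjoint of rank at most $m$.

We also use the Trotter product formula [11, Corollary III.5.8]. If $G$ generates a contraction semigroup and $L$ is bounded and skew, then $(e^{tG/n}e^{tL/n})^n\to e^{t(G+L)}$ strongly for each $t\ge0$.

## 2. The variable metric scheme

### 2.1. Problem and algorithm

Let $f$ and $g$ be closed, proper, and convex, let $g$ be differentiable, and let $S$ be bounded and skew. Assume that (1.1) has a solution $z^*$. We study unrelaxed FBS,
$$z^{k+1}=J_{\gamma_kU_k^{-1}(\partial f+S)}\big(z^k-\gamma_kU_k^{-1}\nabla g(z^k)\big),\tag{2.1}$$
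which is PPA when $g=0$. Progress is measured by the pre-primal-dual gap of [9]:
$$\mathcal G(z;x)=f(z)+g(z)-\langle Sz,x\rangle-f(x)-g(x).$$
Fix bounded self-adjoint maps $\overline U\succeq\underline U\succeq\rho I$ with $\rho>0$.

**Assumption 1 (Metrics).** The self-adjoint maps $U_k$ satisfy $\overline U\succeq U_0\succeq U_1\succeq\cdots\succeq\underline U$.

**Assumption 2 (Stepsizes).** There are $\gamma>0$ and $\sigma\in(0,1)$ such that, for all $k$, $x$, and $y$, we have $\gamma_k\ge\gamma$ and
$$\langle\nabla g(x)-\nabla g(y),x-y\rangle\ge\frac{\gamma_k}{2(1-\sigma)}\|\nabla g(x)-\nabla g(y)\|^2_{U_k^{-1}}.\tag{2.2}$$

By the Baillon–Haddad theorem, (2.2) holds if $\nabla g$ is $(1/\beta)$-Lipschitz and $\gamma_k\le2(1-\sigma)\beta\rho$. For PPA we take $\sigma=1/2$.

The hypothesis in [9] is $(1+\eta_k)U_k\succeq U_{k+1}$ with $\sum\eta_k<\infty$. It reduces to Assumption 1 when $U_k$ and $\gamma_k$ are both divided by $\prod_{i<k}(1+\eta_i)$, which does not change (2.1).

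**Definition 2.1 (Worst-case gap).** For $N\ge1$, let $\mathcal W_N$ be the supremum of $\mathcal G(z^N;x)$ for PPA with $\gamma_k\equiv1$. The supremum is over all $f$ and $S$, all solutions $z^*$, all metrics satisfying Assumption 1, and all $z^0,x$ with $\|z^0-z^*\|_{\overline U}\le1$ and $\|x-z^*\|_{\overline U}\le1$.

The substitution $z\mapsto\overline U^{1/2}z$ preserves the form of the problem, the algorithm, the gap, and both assumptions. **We therefore normalize $\overline U=I$**, and set
$$K=\underline U^{-1}-I,\qquad\kappa_j=1+\mu_j(K),\qquad D_j=\kappa_1\cdots\kappa_j.$$
In the original variables, the $\kappa_j$ are the min-max values of the quotient $\|x\|^2_{\overline U}/\|x\|^2_{\underline U}$. Our two bounds involve
$$\Sigma_N=\sum_{1\le j\le\sqrt N}\frac j{D_j},\qquad\Theta_N=\Big(\sum_{l\ge0}(2^{-l}n_l)^{1/4}\Big)^4,\tag{2.3}$$
where $n_l$ is the number of integers $1\le j\le\sqrt N$ with $4^l\le D_j<4^{l+1}$.

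### 2.2. The fundamental inequalities

For $k\ge0$, define the residual
$$u^{k+1}=\gamma_k^{-1}U_k(z^k-z^{k+1})+\nabla g(z^{k+1})-\nabla g(z^k)\in(\partial f+\nabla g+S)(z^{k+1}).$$
For $k\ge1$, put $M_k=U_{k-1}^{-1}$ and $r_k=\|u^k\|_{M_k}$. Then $I\preceq M_1\preceq M_2\preceq\cdots\preceq I+K$. The following one-step estimates are standard.

**Proposition 2.2.** *Let $R=\|z^0-z^*\|$. For all $k\ge1$ and $x\in\mathbf H$,*
$$r_{k+1}^2+\sigma\|u^{k+1}-u^k\|^2_{M_{k+1}}\le\|u^k\|^2_{M_{k+1}},\tag{2.4}$$
$$\sum_{i\ge1}r_i^2\le\frac{R^2}{\sigma\gamma^2},\qquad\mathcal G(z^k;x)\le r_k\,(R+\|x-z^*\|).\tag{2.5}$$

*Proof.* Fix $k\ge0$. Write $M=U_k^{-1}$ and $\tilde u=\gamma_k^{-1}U_k(z^k-z^{k+1})$, so that $z^k-z^{k+1}=\gamma_kM\tilde u$. Applying (2.2) at $z^{k+1}$ and $z^k$ gives
$$r_{k+1}^2+\tfrac{\sigma}{1-\sigma}\|u^{k+1}-\tilde u\|_M^2\le\|\tilde u\|_M^2.$$
If $k\ge1$, monotonicity of $\partial f+S$ gives $\langle u^k-\tilde u,M\tilde u\rangle\ge0$, and hence
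$$\|\tilde u\|_M^2+\|u^k-\tilde u\|_M^2\le\|u^k\|_M^2.$$
Adding these inequalities and using $\sigma\|a+b\|^2\le\|a\|^2+\frac\sigma{1-\sigma}\|b\|^2$ proves (2.4).

Next let $e=\nabla g(z^k)-\nabla g(z^*)$. Monotonicity at $z^{k+1}$ and $z^*$, followed by (2.2), yields
$$\langle\tilde u,z^{k+1}-z^*\rangle\ge\langle e,z^k-z^*\rangle-\gamma_k\langle e,M\tilde u\rangle\ge-\tfrac12\gamma_k(1-\sigma)\|\tilde u\|_M^2.$$
Expanding the square, we get
$$\|z^k-z^*\|^2_{U_k}\ge\|z^{k+1}-z^*\|^2_{U_k}+\sigma\gamma_k^2r_{k+1}^2.$$
Since the metrics decrease, this proves the sum bound and shows that $\|z^{k+1}-z^*\|_{U_k}\le R$. Finally, the subgradient inequality and skewness give $\mathcal G(z^k;x)\le\langle u^k,z^k-x\rangle\le r_k\|z^k-x\|_{U_{k-1}}$. ∎

## 3. Nonergodic convergence

We now prove that $r_N^2=O(1/\Sigma_N)$. The first lemma limits the total amplification of vectors that lie in a common ellipsoid of small trace.

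**Lemma 3.1 (Determinant bound).** *Let $I\preceq M_1\preceq\cdots\preceq M_n\preceq I+K$. For $1\le k<n$, let $\|v_k\|_{M_k}=1$ and $p_k>0$. Suppose that $P\succeq0$ has finite rank and that $P\succeq p_kv_kv_k^*$ for each $k$. Then for all $m\ge1$,*
$$\sum_{k=1}^{n-1}\frac{p_k}{1+p_k}\log\|v_k\|^2_{M_{k+1}}\le\log D_m+(\kappa_{m+1}-1)\operatorname{tr}P.$$

*Proof.* Work on the range of $P$, and put $B_k=I+P^{1/2}M_kP^{1/2}$. Since $P\succeq p_kv_kv_k^*$, there is a $y$ in this range with $P^{1/2}y=\sqrt{p_k}\,v_k$ and $\|y\|\le1$. Let $s=\|v_k\|^2_{M_{k+1}}\ge1$. Every eigenvalue of $B_k^{-1}B_{k+1}$ is at least $1$, so
$$\frac{\det B_{k+1}}{\det B_k}\ge\frac{\langle B_{k+1}y,y\rangle}{\langle B_ky,y\rangle}=\frac{\|y\|^2+p_ks}{\|y\|^2+p_k}\ge\frac{1+p_ks}{1+p_k}\ge s^{p_k/(1+p_k)}.$$
Hence the sum in the lemma is at most
$$\log\frac{\det(I+P+P^{1/2}KP^{1/2})}{\det(I+P)}=\log\det(I+QKQ),\qquad Q=\big(P(I+P)^{-1}\big)^{1/2}.$$
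Because $\|Q\|\le1$, we have $\mu_j(QKQ)\le\kappa_j-1$. The first $m$ eigenvalues therefore contribute at most $\log D_m$.

Moreover, $K\preceq(\kappa_{m+1}-1)I+L$ for some $L$ of rank at most $m$. Thus $\mu_{m+j}(QKQ)\le(\kappa_{m+1}-1)\mu_j(Q^2)$, and the remaining eigenvalues contribute at most $(\kappa_{m+1}-1)\operatorname{tr}P$. ∎

We build $P$ from the path of the residuals and pay for its trace with the second term of (2.4).

**Proposition 3.2 (Window bound).** *Let $1\le n\le N$, $m\ge1$, and $\epsilon=\kappa_{m+1}-1$. Then*
$$r_N^2\le\exp\Big(7+\epsilon\sqrt n+\frac{8\epsilon^2n}\sigma\Big)\frac{D_m}{n^2}\sum_{i=1}^ni\,r_{N+1-i}^2.$$

*Proof.* We may assume $n\ge2$ and $r_N>0$. By (2.4), all earlier residuals are then nonzero. Relabel the last $n$ residuals and metrics by $1,\dots,n$. Put $v_k=u^k/r_k$ and, for $k<n$,
$$v_k'=\frac{u^k}{\|u^k\|_{M_{k+1}}},\qquad\theta_k=\frac{\|u^{k+1}-u^k\|_{M_{k+1}}}{\|u^k\|_{M_{k+1}}}.$$
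Inequality (2.4) implies
$$\log r_{k+1}^2-\log r_k^2\le\log\|v_k\|^2_{M_{k+1}}-\sigma\theta_k^2.\tag{3.1}$$

The vectors $v_{k+1}$ and $v_k'$ have norm at most $1$, and $\|v_{k+1}-v_k'\|\le\|v_{k+1}-v_k'\|_{M_{k+1}}\le2\theta_k$. So the positive part $Q_k$ of $v_{k+1}v_{k+1}^*-v_k'v_k'^*$ has trace at most $4\theta_k$. Since $v_k'v_k'^*\preceq v_kv_k^*$, we have $v_{k+1}v_{k+1}^*\preceq v_kv_k^*+Q_k$.

Let $w_k=1-(1-k/n)^{1/4}$ for $0\le k\le n$, and $p_k=w_k/(1-w_k)$ for $k<n$. Define
$$P=\sum_{k=1}^{n-1}\big((p_k-p_{k-1})v_kv_k^*+p_kQ_k\big).$$
Induction on $k$ shows that $p_kv_kv_k^*\preceq\sum_{i\le k}(p_i-p_{i-1})v_iv_i^*+\sum_{i<k}p_iQ_i\preceq P$. Also $\operatorname{tr}P\le\sqrt n+4\sum_kp_k\theta_k$.

Multiply (3.1) by $w_k=p_k/(1+p_k)$, sum, and apply Lemma 3.1:
$$\begin{aligned}\sum_{k=1}^{n-1}w_k(\log r_{k+1}^2-\log r_k^2)&\le\log D_m+\epsilon\sqrt n+\sum_{k=1}^{n-1}(4\epsilon p_k\theta_k-\sigma w_k\theta_k^2)\\&\le\log D_m+\epsilon\sqrt n+8\epsilon^2n/\sigma.\end{aligned}$$
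The last step maximizes over each $\theta_k$ and uses $p_k^2/w_k\le(1+p_k)^2=\sqrt{n/(n-k)}$.

By summation by parts, the left side equals $\log r_n^2-\sum_{i=1}^n\pi_i\log r^2_{n+1-i}$, where $\pi_i=(i/n)^{1/4}-((i-1)/n)^{1/4}$. These weights sum to $1$ and satisfy
$$\pi_i\le n^{-1/4}i^{-3/4},\qquad\sum_i\pi_i\log\frac ni\le\int_0^1\log\frac1t\,d(t^{1/4})=4.$$
Jensen's inequality now gives
$$\sum_i\pi_i\log r^2_{n+1-i}\le7+\log\sum_i\pi_i\Big(\frac in\Big)^{7/4}r^2_{n+1-i}\le7+\log\sum_i\frac i{n^2}\,r^2_{n+1-i}.\qquad∎$$

**Theorem 3.3 (Nonergodic convergence of PPA and FBS).** *Under Assumptions 1 and 2, there is a constant $C_\sigma$, depending only on $\sigma$, such that for all $N\ge1$ and $x\in\mathbf H$,*
$$r_N\le\frac{C_\sigma R}{\gamma\sqrt{\Sigma_N}},\qquad\mathcal G(z^N;x)\le\frac{C_\sigma R\,(R+\|x-z^*\|)}{\gamma\sqrt{\Sigma_N}}.$$

*Proof.* Call an index $j\le\sqrt N$ *good* if $\kappa_{j+1}\le(1+1/j)^3$, and *bad* otherwise. Split $\Sigma_N=\Sigma^{\rm good}+\Sigma^{\rm bad}$ accordingly.

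For good $j$ we have $\kappa_{j+1}-1\le7/j$. Proposition 3.2 with $m=j$ and $n=j^2$ gives
$$r_N^2\,\frac j{D_j}\le\frac C{j^3}\sum_{i\le j^2}i\,r^2_{N+1-i},$$
where $C$ depends only on $\sigma$. Since $\sum_{j\ge\sqrt i}j^{-3}\le2/i$, it follows that $r_N^2\Sigma^{\rm good}\le2C\sum_kr_k^2$.

Now let $b_j=j^2/D_j$. For good $j$ we have $b_{j+1}-b_j\le3j/D_j$. For bad $j$ we have $b_{j+1}-b_j\le-b_j/(j+1)\le-j/(2D_j)$. Summing and using $b_1\le1$ gives $\Sigma^{\rm bad}\le2+6\Sigma^{\rm good}$. Therefore $r_N^2\Sigma_N\le(2+14C)\sum_kr_k^2$, and (2.5) finishes the proof. ∎

**Remark 1.** The residual bound uses only the maximal monotonicity of $\partial f+S$. The theorem also holds in dimension $d<\infty$, with $\kappa_j=1$ for $j>d$.

## 4. Nonergodic lower bounds

In this section we prove $\mathcal W_N\ge c/\Theta_N$. Fix $\bar\kappa\ge\kappa_1$. The positive constants $C$ and $c$ may change from line to line and depend only on $\bar\kappa$.

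The mechanism is as follows. For a skew problem, the residual is orthogonal to the iterate. Lowering the metric in the direction of motion therefore raises the speed of rotation without reducing the distance to the solution. We let the trajectory drift into a nearly orthogonal direction and repeat. The main work is to show that a polylogarithmic number of periods suffices for each drift, at all the frequencies involved.

### 4.1. Parameters

Fix $N$, and write $J=\lfloor\sqrt N\rfloor$ and $\Theta=\Theta_N$. Two constants $\eta,\zeta\in(0,1)$ will be chosen small, depending only on $\bar\kappa$. Until they are chosen, $C$ does not depend on them. Put $\xi=\eta\zeta/(8\bar\kappa)$.

Let $l(j)=\lfloor\log_4D_j\rfloor$ and $\mathcal L=\{l(1),\dots,l(J)\}$. For $l\in\mathcal L$ and $j\le J$, define
$$\pi_l=(2^{-l}n_l/\Theta)^{1/4},\qquad\lambda_l=\xi2^{-l}/\Theta,\qquad p_j=\pi_{l(j)}.$$
Then $\sum_l\pi_l=1$. Set $\omega_1=\xi/(\Theta\sqrt{D_1})$ and, for $2\le j\le J$,
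$$\delta_j=\max\{p_{j-1},p_j\},\qquad d_j=\sqrt{1+(1-\delta_j)(\kappa_j-1)},\qquad\omega_j=\omega_{j-1}/d_j.$$

**Lemma 4.1 (Schedule).** *We have $\omega_1\le\zeta$, and $\frac12\le\omega_j/\lambda_{l(j)}\le4\bar\kappa$ for all $j\le J$. Moreover, there are $m\le J$ and positive integers $\tau_1,\dots,\tau_m$ with sum $N$ such that*
$$p_j^3\omega_j\tau_j\ge1/\eta\quad(j<m),\qquad\sum_{j\le m}\tau_j\omega_j^2\le2\zeta.$$

*Proof.* The indices with a given value of $l(j)$ form an interval. Hence both $\sum_{l(j)=l}\log\kappa_j$ and $\sum_{l(j-1)=l}\log\kappa_j$ are at most $\log(4\bar\kappa)$, and so $\sum_j\delta_j\log\kappa_j\le2\log(4\bar\kappa)$. Since $\kappa_j^{1-\delta_j}\le d_j^2\le\kappa_j$, we obtain
$$1\le\omega_j\Theta\sqrt{D_j}/\xi\le4\bar\kappa.$$
This proves the bounds on $\omega_j/\lambda_{l(j)}$. Consequently,
$$\sum_{j\le J}\frac{\omega_j}{p_j^3}\le4\bar\kappa\xi\sum_l\pi_l^4\pi_l^{-3}=\frac{\eta\zeta}2.\tag{4.1}$$
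In particular, $\omega_1\le\zeta$ and $N\omega_J^2\le(2J\omega_J)^2\le\zeta$.

Let $m$ be the least index with $N\omega_m^2\le\zeta$. For $j<m$, put $\tau_j=\lceil1/(\eta p_j^3\omega_j)\rceil\le2/(\eta p_j^3\omega_j)$. By (4.1), $\sum_{j<m}\tau_j\omega_j^2\le\zeta$. Since $\omega_j^2>\zeta/N$ for $j<m$, it follows that $\sum_{j<m}\tau_j<N$. Take $\tau_m=N-\sum_{j<m}\tau_j$. ∎

The stages are numbered as a countdown. Put $t_{m+1}=0$ and $t_j=t_{j+1}+\tau_j$. *Stage $j$* is the interval $[t_{j+1},t_j]$. The run starts in stage $m$ and ends in stage $1$, at time $t_1=N$.

### 4.2. A damped oscillator

Write points of $\mathbb Y=\mathbb R\times\mathbb R\times\mathbb R^{\mathcal L}$ as $y=(a,b,q)$, and let $e_a,e_b$ be the first two coordinate vectors. Put $\nu=(\sqrt{\pi_l})_{l\in\mathcal L}$, $h=(1,0,\nu)$, and $\Lambda=\operatorname{diag}(\lambda_l)$. Note that $\|\nu\|=1$. Define
$$A_j=\omega_j(e_bh^*-he_b^*)-(0\oplus0\oplus\Lambda),\qquad\Phi_j=e^{\tau_jA_j}.$$
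Then
$$A_je_a=\omega_je_b,\qquad A_je_b=-\omega_jh,\qquad\langle A_jy,y\rangle=-\langle\Lambda q,q\rangle.$$
Every eigenvalue of $A_j$ has negative real part. Otherwise, a corresponding complex eigenvector would have $q=0$, hence $b=0$, and hence $a=0$.

We measure the speed of the oscillator by
$$\mathcal E_j(y)=\|A_jy\|^2/\omega_j^2=b^2+(a+\langle\nu,q\rangle)^2+\|b\nu+\Lambda q/\omega_j\|^2.$$
Since $\|\Lambda q/\omega_j\|^2\le4\mathcal E_j(y)$ and $1\le d_j\le\sqrt{\bar\kappa}$, we have
$$b^2\le\mathcal E_j(y),\qquad\mathcal E_j(e_b)=2,\qquad\mathcal E_{j\pm1}(y)\le C\mathcal E_j(y).\tag{4.2}$$

**Lemma 4.2 (Decay).** *For $j<m$ and $y\in\mathbb Y$,*
$$\mathcal E_j(\Phi_jy)\le C\eta p_j^2\big(\mathcal E_j(y)+\|y\|^2-\|\Phi_jy\|^2\big).$$

*Proof.* Let $y(t)=e^{tA_j/\omega_j}y$ and $\Lambda'=\Lambda/\omega_j$. Then
$$\dot a=-b,\qquad\dot b=a+\langle\nu,q\rangle,\qquad\dot q=-b\nu-\Lambda'q.$$
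The derivative $\dot y$ solves the same system, so $\mathcal E=\|\dot y\|^2=\mathcal E_j(y(t))$ is nonincreasing. Set
$$\mathcal D=\langle\Lambda'q,q\rangle+\langle\Lambda'\dot q,\dot q\rangle=-\tfrac12\tfrac d{dt}\big(\|y(t)\|^2+\mathcal E\big).$$
For $l=l(j)$, Lemma 4.1 places the entry $\lambda_l'$ of $\Lambda'$ in $[1/(4\bar\kappa),2]$. Therefore
$$p_jb^2=(\dot q_l+\lambda_l'q_l)^2\le C\mathcal D.$$
Next, the identity $\|\dot q\|^2=-b\langle\nu,\dot q\rangle-\langle\Lambda'q,\dot q\rangle$ gives $\|\dot q\|^2\le b^2+\mathcal D$. Finally, $\dot b^2=\frac d{dt}(b\dot b)+b^2-b\langle\nu,\dot q\rangle$. Together, these yield
$$\mathcal E=b^2+\dot b^2+\|\dot q\|^2\le\tfrac d{dt}(b\dot b)+4b^2+\tfrac32\mathcal D\le\tfrac d{dt}(b\dot b)+C\mathcal D/p_j.$$
Integrate over $[0,\omega_j\tau_j]$, using $|b\dot b|\le\mathcal E/2$ and the monotonicity of $\mathcal E$:
$$\omega_j\tau_j\,\mathcal E_j(\Phi_jy)\le(C/p_j)\big(\mathcal E_j(y)+\|y\|^2-\|\Phi_jy\|^2\big).$$
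Now apply $p_j^3\omega_j\tau_j\ge1/\eta$. ∎

Define matrices indexed by $\{2,\dots,m\}$ by
$$\Delta=\operatorname{diag}(\delta_j),\qquad F_{ij}=\begin{cases}\langle e_b,\Phi_{i-1}\cdots\Phi_je_b\rangle,&i>j,\\0,&i\le j.\end{cases}$$
The entries of $F$ will be the inner products between our update directions. If $m=1$, there are no updates and the statements about these matrices are vacuous.

**Lemma 4.3 (Correlations).** *If $\eta$ is small enough, then $\|\Delta^{-1}F\|+\|\Delta^{-1}F^*\|\le C\sqrt\eta$.*

*Proof.* Given $x=(x_2,\dots,x_m)$, let $y_2=0$ and $y_{i+1}=\Phi_i(y_i+x_ie_b)$. Then $(Fx)_i=\langle e_b,y_i\rangle$, so $(Fx)_i^2\le E_i:=\mathcal E_{i-1}(y_i)$. Also
$$\|y_i+x_ie_b\|^2\le\|y_i\|^2+E_i+2x_i^2.$$
Lemma 4.2, (4.2), and $p_i\le\delta_{i+1}$ therefore give
$$E_{i+1}/\delta_{i+1}^2\le C\eta(E_i+x_i^2)+C'\eta\big(\|y_i\|^2-\|y_{i+1}\|^2\big),$$
where $C'$ is the constant of Lemma 4.2. Sum over $i$. The last terms telescope to a nonpositive number. Since $\delta_i\le1$, the term $C\eta\sum_iE_i$ can be absorbed on the left when $\eta$ is small. Hence $\|\Delta^{-1}Fx\|^2\le C\eta\|x\|^2$.

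Let $O$ be the reflection that changes the sign of $b$. Then $A_j^*=OA_jO$, so $F_{ij}=\langle e_b,\Phi_j\cdots\Phi_{i-1}e_b\rangle$ for $i>j$. Thus $(F^*x)_j=\langle e_b,y_j\rangle$, where now $y_m=0$ and $y_j=\Phi_j(y_{j+1}+x_{j+1}e_b)$. The same argument applies, with $E_j=\mathcal E_j(y_j)$ and $p_j\le\delta_j$. ∎

### 4.3. The skew operator and the metrics

We now realize the damping as motion into new directions of a larger space.

**Definition 4.4.** A *dilation* of $A_j$ is a triple $(G,X,\mathcal N)$ consisting of a skew-adjoint, possibly unbounded, operator $G$, a linear isometry $X$ from $\mathbb Y$ into the space on which $G$ acts, and a closed subspace $\mathcal N\perp X\mathbb Y$. We require that, for all $t\ge0$ and $y\in\mathbb Y$,
$$e^{tG}\mathcal N\subseteq\mathcal N,\qquad e^{tG}Xy\in Xe^{tA_j}y+\mathcal N.$$

**Lemma 4.5.** *Let $(G,X,\mathcal N)$ be a dilation of $A_j$.*

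1. *For $t\ge0$, the triple $(G,e^{tG}X,e^{tG}\mathcal N)$ is also a dilation of $A_j$.*
2. *If $y\in\{e_a,e_b\}$, then $Xy\in\operatorname{dom}G$ and $GXy=XA_jy$.*
3. *Let $j\ge2$, $w=Xe_b$, and $Q=I+(d_j-1)ww^*$. Then $(QGQ,X,\mathcal N)$ is a dilation of $A_{j-1}$.*

*Proof.* Part 1: The map $e^{tG}$ is unitary and commutes with the group.

Part 2: The $q$-component of $e^{tA_j}y$ is $O(t)$. By orthogonality,
$$\|e^{tG}Xy-Xe^{tA_j}y\|^2=\|y\|^2-\|e^{tA_j}y\|^2=O(t^3).$$
Hence $(e^{tG}Xy-Xy)/t\to XA_jy$ as $t\downarrow0$.

Part 3: By Part 2, $Q$ maps $\operatorname{dom}G$ onto itself and $Gw=-\omega_jXh$. Thus
$$QGQ=G+(d_j-1)\big((Gw)w^*-w(Gw)^*\big)=G+XLX^*,$$
where $L=A_{j-1}-A_j$ is skew. The map $e^{tXLX^*}$ fixes $\mathcal N$ pointwise and sends $Xy$ to $Xe^{tL}y$. So $(e^{tG/n}e^{tXLX^*/n})^n$ maps $Xy+\mathcal N$ into $X(e^{tA_j/n}e^{tL/n})^ny+\mathcal N$. Apply the Trotter formula to both products. ∎

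From now on, $G=d/ds$ on $L^2(\mathbb R;\mathbb R^{\mathcal L})$, so that $(e^{tG}\phi)(s)=\phi(s+t)$. Let $\mathcal N(0)$ consist of the functions that vanish on $(0,\infty)$. For $y\in\mathbb Y$, let $q(s)$ be the $q$-component of $e^{sA_m}y$, and put
$$(X(0)y)(s)=\mathbf 1_{s>0}\,(2\Lambda)^{1/2}q(s).$$
Since $e^{sA_m}y\to0$, we have $\|y\|^2=2\int_0^\infty\langle\Lambda q,q\rangle\,ds$. So $X(0)$ is an isometry. The functions $e^{tG}X(0)y$ and $X(0)e^{tA_m}y$ agree on $(0,\infty)$, and hence $(G,X(0),\mathcal N(0))$ is a dilation of $A_m$.

Start with $G_m=G$ and $T_m=I$. During stage $j$, define
$$X(t)=e^{(t-t_{j+1})G_j}X(t_{j+1}),\qquad\mathcal N(t)=e^{(t-t_{j+1})G_j}\mathcal N(t_{j+1}).$$
At the end of stage $j\ge2$, define
$$w_j=X(t_j)e_b,\quad Q_j=I+(d_j-1)w_jw_j^*,\quad G_{j-1}=Q_jG_jQ_j,\quad T_{j-1}=T_jQ_j.$$
By Lemma 4.5, $(G_j,X(t),\mathcal N(t))$ is a dilation of $A_j$ throughout stage $j$, and $G_j=T_j^*GT_j$. With $\hat w_j=T_jw_j$, the recursion gives
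$$T_j=I+\sum_{i>j}(d_i-1)\hat w_iw_i^*,\qquad T_jT_j^*=I+\sum_{i>j}(d_i^2-1)\hat w_i\hat w_i^*.\tag{4.3}$$
Our metrics are
$$U_k=(T_jT_j^*)^{-1}\quad\text{for }t_{j+1}\le k<t_j,$$
held constant for $k\ge N-1$.

**Proposition 4.6 (Admissibility).** *If $\eta$ is small enough, these metrics satisfy Assumption 1 after a unitary identification of $L^2(\mathbb R;\mathbb R^{\mathcal L})$ with $\mathbf H$. In particular, $\|T_j\|^2\le\bar\kappa$ and $\|T_j^{-1}\|\le1$.*

*Proof.* By (4.3), the metrics decrease from $I$. It remains to arrange that $K':=T_1T_1^*-I\preceq K$. We may assume $m\ge2$.

The subspaces $\mathcal N(t)$ decrease with $t$. Iterating the dilation property gives, for $i>j$,
$$w_j\in X(t_i)\Phi_{i-1}\cdots\Phi_je_b+\mathcal N(t_i).$$
Hence $\langle w_i,w_j\rangle=F_{ij}$.

Let $W$ and $\hat W$ be the maps with columns $w_j$ and $\hat w_j$, and let $\Omega=\operatorname{diag}(d_j-1)$. Then $W^*W=I+F+F^*$. By (4.3), $\hat W=W+\hat W\Omega F$. Thus $\hat W=WY$ with $Y=(I-\Omega F)^{-1}$, and
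$$Z:=\hat W^*\hat W-I=F^*\Omega Y^*W^*WY+(F+F^*)Y+\Omega FY.$$
For small $\eta$, Lemma 4.3 gives $\|Y\|\le2$ and $\|\Delta^{-1}Z\|\le C\sqrt\eta\le1$. The symmetric matrix $\Delta^{-1/2}Z\Delta^{-1/2}$ is similar to $\Delta^{-1}Z$, so $Z\preceq\Delta$.

Put $E=\operatorname{diag}(d_j^2-1)$. The map $K'=\hat WE\hat W^*$ has the same nonzero eigenvalues as
$$E^{1/2}(I+Z)E^{1/2}\preceq\operatorname{diag}\big((1-\delta_j^2)(\kappa_j-1)\big).$$
So $K'$ has rank less than $m$, and $\mu_i(K')\le\theta\mu_i(K)$ for all $i$, with some $\theta\in(0,1)$.

There are orthonormal $\phi_1,\dots,\phi_m\in\mathbf H$ with $K\succeq\theta\sum_{i\le m}\mu_i(K)\phi_i\phi_i^*$. Indeed, let $\mu_\infty=\lim_i\mu_i(K)$, and take eigenvectors for those $i$ with $\mu_i(K)>\mu_\infty$. If more vectors are needed, take them from the spectral subspace of $K$ for $[\theta\mu_\infty,\mu_\infty]$, which is then infinite-dimensional. Now choose a unitary that sends the first $m$ eigenvectors of $K'$ to $\phi_1,\dots,\phi_m$. ∎

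We fix $\eta$ accordingly.

### 4.4. From the flow to the algorithm

Our hard instance has $f=g=0$, $z^*=0$, and
$$(S\phi)(s)=\tfrac18\big(\phi(s-4)-\phi(s+4)\big).$$
The Fourier symbols of $G$ and $S$ are $i\vartheta$ and $-\frac i4\sin4\vartheta$. Hence $S$ is skew, and
$$\|S\|=\tfrac14,\qquad\|S\phi\|\le\|G\phi\|,\qquad\|(G+S)\phi\|\le4\|G^2\phi\|.\tag{4.4}$$
During stage $j$, define
$$\hat z(t)=T_jX(t)e_a,\qquad\hat v(t)=T_jX(t)e_b.$$
Then $\|\hat z(0)\|=1$. The curve $\hat z$ is continuous across stages because $Q_j$ fixes $X(t_j)e_a$. At the endpoints of a stage, $\hat v$ and all derivatives are taken from within that stage.

**Lemma 4.7 (Consistency).** *During stage $j$,*
$$\dot{\hat z}=\omega_j\hat v,\qquad\langle G\hat z,\hat v\rangle=\omega_j,\qquad\|G\hat v\|\le\sqrt2\,\omega_j,\qquad\|(G+S)\hat z\|\le C\omega_j^2.$$
*For $t_{j+1}\le k<t_j$, the defect $\varrho_k=U_k(\hat z(k+1)-\hat z(k))+S\hat z(k+1)$ satisfies $\|\varrho_k\|\le C\omega_j^2$.*

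*Proof.* Lemma 4.5(2) and $G_j=T_j^*GT_j$ give
$$\dot{\hat z}=\omega_j\hat v,\qquad\dot{\hat v}=-\omega_jT_jX(t)h,$$
$$G\hat z=\omega_j(T_j^*)^{-1}X(t)e_b,\qquad G\hat v=-\omega_j(T_j^*)^{-1}X(t)h.$$
These identities prove the first three claims. They also show that $\dot{\hat z}=T_jT_j^*G\hat z$, that $\|G\hat z\|\le\omega_j$, and that $\|\ddot{\hat z}\|\le C\omega_j^2$.

The vector $\hat w_i$ is the value of $\hat v$ at the end of stage $i$. Therefore (4.3) gives
$$\|G(T_jT_j^*-I)\|\le C\sum_{i>j}(d_i-1)\omega_i=C\sum_{i>j}(\omega_{i-1}-\omega_i)\le C\omega_j.$$
Since $G\hat z=\omega_j\hat v-(T_jT_j^*-I)G\hat z$, we conclude that $\hat z\in\operatorname{dom}G^2$ and $\|G^2\hat z\|\le C\omega_j^2$. The fourth claim follows from (4.4). Finally,
$$\varrho_k=U_k\big(\hat z(k+1)-\hat z(k)-\dot{\hat z}(k+1)\big)+(G+S)\hat z(k+1),$$
and both terms have norm at most $C\omega_j^2$. ∎

**Theorem 4.8 (Lower bound).** *For every pair $\overline U\succeq\underline U$ with $\kappa_1\le\bar\kappa$ and every $N\ge1$,*
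$$\mathcal W_N\ge c/\Theta_N.$$
*The bound is realized with $f=g=0$ and $\|S\|=1/4$.*

*Proof.* Run PPA from $z^0=\hat z(0)$, so that $U_k(z^{k+1}-z^k)+Sz^{k+1}=0$. The error $e^k=\hat z(k)-z^k$ satisfies
$$U_k(e^{k+1}-e^k)+Se^{k+1}=\varrho_k.$$
Take the inner product with $e^{k+1}$, and use skewness and $U_{k+1}\preceq U_k$:
$$\|e^{k+1}\|_{U_{k+1}}\le\|e^k\|_{U_k}+\|\varrho_k\|_{U_k^{-1}}.\tag{4.5}$$
Lemmas 4.1 and 4.7 now give $\|e^N\|\le C\sum_j\tau_j\omega_j^2\le C\zeta$. Evaluating $\hat z$ and $\hat v$ at time $N$, we find
$$-\langle Sz^N,\hat v\rangle=\omega_1-\langle(G+S)\hat z,\hat v\rangle-\langle e^N,S\hat v\rangle\ge(1-C\zeta)\,\omega_1.\tag{4.6}$$
Choose $\zeta$ so that $C\zeta\le1/2$. The point $x=\hat v/\sqrt{\bar\kappa}$ has norm at most $1$, and
$$\mathcal G(z^N;x)\ge\frac{\omega_1}{2\sqrt{\bar\kappa}}\ge\frac{\xi}{2\bar\kappa\,\Theta_N}.\qquad∎$$

**Remark 2.** The skew term is essential. If $S=0$, then $f(z^k)$ is nonincreasing along PPA. The inequality behind the ergodic rate in [9] then gives $\mathcal G(z^N;x)\le\|z^0-x\|^2/(2N)$ for $\gamma_k\equiv1$ and all metrics satisfying Assumption 1.

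## 5. Applications

### 5.1. Rates from spectra

**Corollary 5.1 (The spectral law).** *There are constants $c,C>0$, depending only on an upper bound for $\kappa_1$, such that for all $N\ge2$,*
$$\frac{c}{\sqrt{\Sigma_N}\,\log^4N}\le\mathcal W_N\le\frac C{\sqrt{\Sigma_N}}.$$

*Proof.* The upper bound is Theorem 3.3. For the lower bound, the indices counted by $n_l$ contribute at least $n_l^2/(2\cdot4^{l+1})$ to $\Sigma_N$. Thus $2^{-l}n_l\le\sqrt{8\Sigma_N}$. For $l>\log_2N$ we also have $2^{-l}n_l\le2^{-l/2}$. Since $\Sigma_N\ge1/\kappa_1$, it follows that $\Theta_N\le C\sqrt{\Sigma_N}\log^4N$. Apply Theorem 4.8. ∎

**Corollary 5.2 (Three regimes).**

1. ***Trace class.*** *We have $\mathcal W_N=O(N^{-1/2})$ if and only if $\overline U-\underline U$ is trace class. More precisely, let $D_\infty=\prod_j\kappa_j\in[1,\infty]$, which is the Fredholm determinant $\det(\underline U^{-1}\overline U)$ when finite. Then*
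$$c\sqrt{D_\infty}\le\liminf_N\sqrt N\,\mathcal W_N\le\limsup_N\sqrt N\,\mathcal W_N\le C\sqrt{D_\infty}.$$

2. ***Harmonic decay.*** *Let $\kappa_j=1+\alpha/j$ with $\alpha>0$. For $N\ge2$, with constants depending on $\alpha$,*
$$\mathcal W_N\asymp N^{-1/2+\alpha/4}\quad(\alpha<2),\qquad\mathcal W_N\asymp1\quad(\alpha>2).$$
*For $\alpha=2$, we have $c(\log N)^{-4}\le\mathcal W_N\le C(\log N)^{-1/2}$.*

3. ***Uniform drift.*** *Let $\overline U=(1+\epsilon)\underline U$ with $0<\epsilon\le1$. Then $\mathcal W_N\asymp\epsilon+N^{-1/2}$, with absolute constants.*

*Proof.* In each case we estimate $\Sigma_N$ and $\Theta_N$ and apply Theorems 3.3 and 4.8.

Part 1: The map $K=\underline U^{-1}(I-\underline U)$ is trace class exactly when $I-\underline U$ is, and exactly when $D_\infty<\infty$. We have $\Sigma_N\ge N/(8D_\infty)$. The ratio $n_l/\sqrt N$ is at most $1$. It tends to zero unless $l$ is the eventual value of $l(j)$, in which case $D_\infty\le4^{l+1}$. Dominated convergence gives $\limsup_N\Theta_N/\sqrt N\le2/\sqrt{D_\infty}$, including when $D_\infty=\infty$.

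Part 2: Here $D_j\asymp j^\alpha$. So $\Sigma_N$ has order $N^{1-\alpha/2}$, $\log N$, or $1$, according as $\alpha<2$, $\alpha=2$, or $\alpha>2$. Also $2^{-l}n_l\le C2^{l(2/\alpha-1)}$, and $n_l=0$ unless $2^l\le CN^{\alpha/4}$. In the three cases, $\Theta_N$ is therefore $O(N^{1/2-\alpha/4})$, $O(\log^4N)$, and $O(1)$.

Part 3: Let $s=\min\{\sqrt N,1/\epsilon\}$. For $j\le s$ we have $D_j\le e$, so $\Sigma_N\ge cs^2$. Each $n_l$ is at most $\min\{\sqrt N,1+\log4/\log(1+\epsilon)\}\le3s$, so $\Theta_N\le Cs$. ∎

**Remark 3.** The lower bound in Part 3 already holds in dimension at most $N+\sqrt N$. The span of $z^0,\dots,z^N$ and $\hat w_2,\dots,\hat w_m$ is invariant under each $U_k$, and it contains $Sz^1,\dots,Sz^N$. Compressing $S$ to this span changes neither the iterates nor $\sup_{\|x\|\le1}\mathcal G(z^N;x)=\|Sz^N\|$.

### 5.2. Two metric classes

The metrics used in practice have a block structure, and we now show that this structure does not restore a uniform rate. For $\min_x\max_y\langle Bx,y\rangle$, the level 1 splitting of [9] has $f=g=0$ and the skew map $\mathbf S(x,y)=(B^*y,-Bx)$. The two metric classes of [9, Section 5], with $w=1$ and equal primal and dual blocks, are
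$$U_k=\begin{pmatrix}V_k&-B^*\\-B&V_k\end{pmatrix}\qquad\text{and}\qquad U_k=\begin{pmatrix}V_k&0\\0&V_k-BV_k^{-1}B^*\end{pmatrix}.\tag{5.1}$$
With $\gamma_k\equiv1$, the first gives PDHG. In this subsection we use the usual product norm.

**Theorem 5.3.** *Let $0<\epsilon\le1$, $\|B\|\le1/4$, and $I\succeq V_0\succeq V_1\succeq\cdots\succeq(1+\epsilon)^{-1}I$. Run PPA with $\gamma_k\equiv1$ in either metric (5.1), and put $g_N(z^0)=\sup_{\|x\|\le1}\mathcal G(z^N;x)$. The following hold with absolute constants.*

1. *For all $N\ge1$, we have $g_N(z^0)\le C(\epsilon+N^{-1/2})\|z^0\|$.*
2. *There are one operator $B$ and one sequence $(V_k)$ such that $\sup_{\|z^0\|\le1}g_N(z^0)\ge c(\epsilon+N^{-1/2})$ for all $N\ge1$.*
3. *For the same $B$ and $(V_k)$, and for any positive sequence $b_N\to0$, some $z^0$ satisfies $\limsup_Ng_N(z^0)/b_N=\infty$.*

*Proof.* Note that $g_N(z^0)=\|\mathbf Sz^N\|$. In both classes the metrics decrease and satisfy $\frac14I\preceq U_k\preceq2I$.

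Part 1: Substituting $I$ and $(1+\epsilon)^{-1}I$ for $V_k$ in (5.1) gives bounds $\overline U$ and $\underline U$ with $\kappa_1\le1+4\epsilon$. As above, $\Sigma_N\ge c\min\{N,\epsilon^{-2}\}$. Apply the residual bound of Theorem 3.3.

Part 2: Fix $N$ and carry out Section 4 with $\kappa_j\equiv1+\epsilon$ and $\bar\kappa=2$. Call the resulting metrics $V_k$, and put $B=-S$. Then $\mathbf S(x,y)=(Sy,Sx)$. In either class, the defect of the curve $(\hat z,\hat z)$ differs from $(\varrho_k,\varrho_k)$ by a vector of norm at most
$$C\|S(\hat z(k+1)-\hat z(k))\|\le C\omega_j\sup_t\|G\hat v(t)\|\le C\omega_j^2,$$
where the supremum is over stage $j$. So (4.5) and (4.6) apply to this curve, with the test vector $(\hat v,\hat v)$. For a sufficiently small absolute $\zeta$, this proves the bound at step $N$. The direct sum of these instances over all $N$ proves the claim.

Part 3: By Part 2, the linear maps $z^0\mapsto\mathbf Sz^N/b_N$ are unbounded in norm. Apply the uniform boundedness principle. ∎

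By (2.5), the sequence $(g_N(z^0))_N$ is square summable for every $z^0$. The slow convergence in Part 3 is therefore caused by rare bursts, which ergodic and best-iterate bounds do not detect.

### 5.3. New and old convergence rates

The table compares the rates for PPA.

| Metrics | Iterate | Worst-case rate | Reference |
|---|---|---|---|
| Decreasing | average | $O(1/N)$ | [9] |
| Constant | last | $\asymp N^{-1/2}$ | [9, 14] |
| Summable two-sided variation | best | $O(N^{-1/2})$ (residual) | [13] |
| Decreasing, any spectrum | last | $\Sigma_N^{-1/2}$, up to $\log^4N$ | Corollary 5.1 |
| Decreasing, trace class | last | $\asymp\sqrt{D_\infty/N}$ as $N\to\infty$ | Corollary 5.2 |
| Decreasing, $\kappa_j=1+\alpha/j$, $\alpha<2$ | last | $\asymp N^{-1/2+\alpha/4}$ | Corollary 5.2 |
| Decreasing, $\kappa_j=1+\alpha/j$, $\alpha>2$ | last | $\asymp1$ | Corollary 5.2 |
| Decreasing, uniform drift $\epsilon$ | last | $\asymp\epsilon+N^{-1/2}$ | Corollary 5.2, Theorem 5.3 |

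## 6. Conclusion

Under decreasing metrics, the worst-case gap of the $N$th iterate is governed by the partial products of the first $\sqrt N$ relative eigenvalues. The constant metric rate survives exactly for trace class changes, and every exponent between $0$ and $1/2$ occurs.

A logarithmic gap remains for critical spectra such as $\kappa_j=1+2/j$, and we have not treated relaxed steps. Our lower bounds also choose the metrics adversarially. They show what the standard hypothesis can guarantee, while a particular adaptive rule may do better.
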